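# The Step Size as a Regularization Parameter: Recovery Guarantees for Untrained Networks without Early Stopping

Claude

*Autonomous unpublished manuscript*

**Abstract.** Existing guarantees for overparametrized Deep Image Prior (DIP) networks use step sizes so small that gradient descent follows the gradient flow. The network then ends up fitting the noise, and training must be stopped in time. We prove that a larger constant step size removes this need. We consider a two-layer generator with quadratic activation and a fixed output dictionary, trained on the Huber loss by gradient descent with a very small random perturbation. For every linear forward operator, every initialization and sufficiently small noise, training approximately solves a least-squares problem under a norm constraint whose radius is the inverse step size. Every atomic norm arises in this way, up to absolute constants. Each sufficiently late iterate is therefore an order-optimal reconstruction with high probability, whatever the conditioning of the operator. For signals of bounded variation it attains the minimax denoising rate, which no linear method does.

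**Keywords:** Inverse problems, Deep Image/Inverse Prior, Gradient descent, Edge of stability, Ivanov regularization

## 1 Introduction

**Problem statement.** We wish to estimate a signal $\bar x\in\mathbb R^n$ from

$$y=A\bar x+\varepsilon\in\mathbb R^m, \tag{1}$$

where the linear operator $A$ may be singular or very ill-conditioned and $\varepsilon$ is noise. The DIP method [4] writes the estimate as the output of a network with a fixed input and fits the weights to $y$ by gradient descent. An expressive network that minimizes this loss also fits $\varepsilon$, and the inversion of $A$ amplifies the error. The quality of the reconstruction then depends on a stopping time.

This describes the gradient flow. Gradient descent with step size $\gamma$ has an additional constraint, since it is unstable wherever the curvature of the loss exceeds $2/\gamma$. We ask whether this effect of the discretization is enough to regularize (1).

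**Literature overview.** Buskulic, Fadili and Quéau proved convergence and recovery guarantees for DIP networks trained by gradient flow [2], by gradient descent [1] and with inertia [3]. Our starting point is [1]. It assumes bounded iterates and a step size below the inverse Lipschitz constant of the gradient on a ball containing them. Under these hypotheses, discretization costs only a constant and the loss tends to zero. Its recovery bound needs a restricted injectivity condition, and its deblurring experiment shows severe noise amplification. For convolutional generators in the kernel regime, the guarantees of [5, 6] rely on early stopping, and the design of stopping rules remains an active subject [7]. Other approaches limit overfitting by underparametrizing the network [8] or by sampling a posterior with an explicit prior [9].

Large steps are studied under the name *edge of stability* [10]. Damian, Nichani and Lee [11] proposed that gradient descent minimizes the loss subject to a curvature constraint. They proved this over a limited time, under assumptions on the trajectory. The closest works to ours are [12], which bounds the $\ell^1$ norm of stable minima of diagonal linear networks, and [13], which derives nonparametric rates for stable minima of univariate ReLU networks. Both are conditional on training reaching such a minimum. Dynamical results are available for a single measurement [14, 15], near flat minimizers [16, 17], and for diagonal networks that interpolate the data with a moderate step size [18]. An ill-posed problem with noisy data calls for a global analysis in a different regime, where every minimizer may be far from stable and the iterates need not converge.

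**Contributions.** In Section 3 we give such an analysis for a two-layer generator with quadratic activation.

- We identify the variational problem that training solves. It is least squares over a ball of radius $1/\gamma$, for a norm determined by the architecture and the operator (Theorem 1).
- The result holds from every initialization. It assumes no bound on the iterates, no restricted injectivity and no lower bound on the singular values of $A$.
- A suitable output layer makes this norm equivalent to any prescribed atomic norm. Training without a stopping rule is then order-optimal (Corollary 2).

Section 4 derives rates for bounded noise, sparse signals and signals of bounded variation. The main proofs are in the appendix.

## 2 Preliminaries

### 2.1 General Notations

We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\|\cdot\|_1$ for the $\ell^1$ norm. Inequalities between vectors are entrywise. The letters $c,C$ denote positive absolute constants, which may change from line to line. The relative entropy of $h^\circ\ge0$ with respect to $h>0$ is

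$$D(h^\circ\,|\,h)=\sum_j\Big(h_j-h_j^\circ+h_j^\circ\log\frac{h_j^\circ}{h_j}\Big),\qquad 0\log0=0 .$$

The Huber loss with threshold $\mu>0$ is

$$\ell(e)=\begin{cases}\frac12\|e\|^2,&\|e\|\le\mu,\\ \mu\|e\|-\frac12\mu^2,&\|e\|>\mu.\end{cases}$$

Its gradient is the projection of $e$ onto the ball of radius $\mu$. Training with $\ell$ is thus least-squares training with a clipped residual.

**Definition 1 (Network).** Let $V\in\mathbb R^{n\times k}$ have columns $v_1,\dots,v_k$, let $u\in\mathbb R^d$ be a unit vector, and let $\phi(s)=s^2/2$ act entrywise. The generator is

$$\mathbf g(u,W)=[V,\,V]\,\phi(Wu),\qquad W\in\mathbb R^{2k\times d}.$$

Each column $v_j$ is shared by two neurons. If $h_j\ge0$ is the sum of their activations, the output is $x=Vh$.

When the columns come in opposite pairs $\pm v$, an orthogonal change of variables turns the coefficient of $v$ into the inner product of two trained vectors of $\mathbb R^2$. The model therefore includes two-channel diagonal linear networks with both layers trained.

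We train by

$$W_{t+1}=W_t-\gamma\,\nabla_W\,\ell\big(A\mathbf g(u,W_t)-y\big)+\nu\gamma^{-1/2}Z_t, \tag{2}$$

where the $Z_t$ are independent standard Gaussian matrices and $\nu>0$ is very small. We write $x_t=Vh_t$ for the output at time $t$. We write $\hat x_t$ for the average of $x_t$ and the output after one unperturbed gradient step from $W_t$.

### 2.2 The Sharpness Norm

Let $B=AV$, with columns $b_j=Av_j$. For $h\ge0$ set

$$K(h)=\sum_jh_jb_jb_j^\top,\qquad \Lambda(h)=\|K(h)\| .$$

The function $\Lambda$ is convex, positively homogeneous and nondecreasing in each entry. The Jacobian of $A\mathbf g(u,\cdot)$ has squared norm $2\Lambda(h)$. The usual stability condition at a zero-loss point therefore reads $\gamma\Lambda(h)\le1$.

**Definition 2 (Sharpness norm).** For $x$ in the range of $V$, let

$$\|x\|_\star=\min\{\Lambda(h):h\ge0,\ Vh=x\}.$$

Under Assumption A-1 below, this is a norm on the range of $V$. We set it to $+\infty$ elsewhere.

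The quasi-solution of (1) in the sense of Ivanov [21], with radius $1/\gamma$, is

$$x^\star\in\operatorname{Argmin}\{\|Ax-y\|:\ \|x\|_\star\le1/\gamma\}. \tag{3}$$

The vector $Ax^\star$ is unique. We measure the noise by how much of it a slightly larger ball can fit:

$$\mathcal N=\gamma^2\Big(\|\varepsilon\|^2-\min_{\|x\|_\star\le2/\gamma}\|Ax-y\|^2\Big). \tag{4}$$

This is an offset complexity in the sense of [22]. If $\bar x$ is feasible for (3), the projection inequality gives

$$\gamma^2\|A(x^\star-\bar x)\|^2\le\mathcal N\le\gamma^2\|\varepsilon\|^2. \tag{5}$$

For random noise, $\mathcal N$ is typically much smaller than $\gamma^2\|\varepsilon\|^2$.

## 3 Recovery Guarantees without Early Stopping

### 3.1 Main Assumptions

Fix a tolerance $\eta\in(0,1/4]$ and a perturbation level $\nu\in(0,1/2]$.

> **A-1.** The set of columns of $V$ is symmetric under $v\mapsto-v$, and $0<\|Av_j\|\le1$ for all $j$.
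>
> **A-2.** The step size satisfies $\gamma\|\bar x\|_\star\le1/2$.
>
> **A-3.** The Huber threshold is $\mu=\eta/(10\gamma)$.
>
> **A-4.** The noise satisfies $\|\varepsilon\|\le\mu/8$.

The upper bound in A-1 is a normalization. Assumption A-2 says that the true signal has a stable representation. It says nothing about the minimizers of the loss or about the trajectory. Assumption A-4 is a lower bound on the signal-to-noise ratio that does not involve the conditioning of $A$.

### 3.2 Main Result

Errors in the observation space are measured by the truncated norm

$$|e|_\mu=\gamma\min\{\|e\|,\mu/4\},$$

which satisfies the triangle inequality. For an initialization with $h_0>0$, define

$$\mathcal E_0=\gamma\max_{h\ge0,\ \gamma\Lambda(h)\le1}\big(D(h\,|\,h_0)+\|h\|_1\big),\qquad \mathcal R_T=k\nu^2+\frac{\mathcal E_0+\log(1/\nu)}{T}.$$

In the theorem, $\varepsilon$ is fixed and probabilities refer to the algorithm.

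**Theorem 1.** *There are absolute constants $C_0,C$ with the following property. Let $\Theta=C_0\eta^{-9}\log^5(1/\nu)$. Suppose that A-1 to A-4 hold and that*

$$\Theta\,(\mathcal N+k\nu^2)\le\tfrac12. \tag{6}$$

*Run (2) from any point with $h_0>0$. Let $T\ge1$, and let $\tau$ be uniform on $\{0,\dots,T-1\}$ and independent of the $Z_t$. Then:*

*(i) The iterate is confined to the stable region, up to the tolerance $\eta$:*

$$\mathbb P\big(\gamma\|x_\tau\|_\star>1+\eta\big)\le\mathbb P\big(\gamma\Lambda(h_\tau)>1+\eta\big)\le\Theta\,(\mathcal N+\mathcal R_T). \tag{7}$$

*(ii) It recovers the noiseless observation:*

$$\mathbb E\,|A(x_\tau-\bar x)|_\mu^2\le C\eta^{-2}(\mathcal N+\mathcal R_T). \tag{8}$$

*(iii) Its two-step average tracks the quasi-solution (3):*

$$\mathbb E\,|A(\hat x_\tau-x^\star)|_\mu^2\le C\big((\eta+\Theta\mathcal N)\,\mathcal N+\mathcal R_T\big). \tag{9}$$

*(iv) For every $W_0$, the law of $W_tu$ converges in total variation to a limit that does not depend on $W_0$. With $\tau$ replaced by a deterministic time $t$, the probabilities and expectations in (7)–(9) converge as $t\to\infty$. Their limits satisfy the same bounds with $\mathcal R_T$ replaced by $k\nu^2$.*

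### 3.3 Discussion and Consequences

Claims (i) and (ii) are the two inequalities on which variational regularization rests: a bound on the norm and a bound on the residual. By (5), the leading term in (8) is the standard error bound for the estimator (3), up to the factor $C\eta^{-2}$. Claim (iii) is finer. When $\eta$, $\Theta\mathcal N$ and $\mathcal R_T/\mathcal N$ are small, the squared distance to $Ax^\star$ is a small fraction of that bound. This gives a global form of the constrained minimization principle of [11] for the present model. Claim (iv) shows that the guarantees survive arbitrarily long training.

The regularization comes from the step size. Suppose that $Bh^\circ=y$ has a solution $h^\circ\ge0$. Along the gradient flow, $D(h^\circ|h)$ has derivative $-2\langle\nabla\ell(e),e\rangle$, where $e=Bh-y$. The flow therefore drives the residual to zero and fits all of the noise. The scheme (2) does the same when its step is small. Indeed, if $\gamma\Lambda(h^\circ)\le1/2$, we may apply the theorem to the signal $Vh^\circ$ with zero noise, and the limiting residual vanishes in probability as $\nu\to0$.

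The perturbation only keeps the iterates from lingering near unstable points. Some such device is needed for a statement about every initialization, since an overfitted minimizer is a fixed point of exact gradient descent. The cost of taking $\nu$ small is polylogarithmic. Clipping is also only a safeguard: by (8) and A-4 it is rarely active once $\mathcal N+\mathcal R_T$ is small.

The proof has two parts. The first is an energy inequality. The relative entropy is the usual potential for the gradient flow of such models [18, 19]. We *subtract* about half of the loss from it. The resulting inequality requires stability only at the point of comparison and holds however sharp the current iterate is. The second part adapts the coupling argument that Jin et al. [20] used for saddle points. It shows that an unstable iterate soon dissipates energy in proportion to its sharpness, up to a large cutoff. The energy supplied by the noise also grows at most linearly in the sharpness, with the much smaller coefficient $2\mathcal N$. Unstable iterates must therefore be rare.

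### 3.4 Bounds for a Prescribed Prior

The norm $\|\cdot\|_\star$ can be chosen through the output layer. Let $\psi_1,\dots,\psi_M\in\mathbb R^n$ be any atoms, ordered and jointly scaled so that $\|A\psi_i\|\le\|A\psi_1\|=1$. Their atomic norm is

$$\|x\|_\Psi=\min\Big\{\sum_i|c_i|:\ x=\sum_ic_i\psi_i\Big\}.$$

Take as columns of $V$ the $k=4M$ vectors

$$\tfrac13(\pm2\psi_1\pm\psi_i),\qquad 1\le i\le M. \tag{10}$$

The common component $\psi_1$ plays the role of the non-centered data in [12]. We show in Appendix A.2 that

$$\tfrac19\|x\|_\Psi\le\|x\|_\star\le3\|x\|_\Psi. \tag{11}$$

Fix $R>0$. For any seminorm $\|\cdot\|_X$ on $\mathbb R^n$, the modulus of continuity of the inverse problem is

$$\Omega_X(\delta)=\sup\{\|f\|_X:\ \|f\|_\Psi\le R,\ \|Af\|\le\delta\}.$$

**Corollary 2.** *Let $\|\bar x\|_\Psi\le R$ and $\|\varepsilon\|\le R/60$. Train the network (10) by (2) with $\gamma=1/(6R)$, $\mu=3R/20$ and $\nu\le1/2$. Let $\alpha\in(0,1)$, and let $\delta>0$ satisfy*

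$$\sup_{\|f\|_\Psi\le109R}\big(2\langle\varepsilon,Af\rangle-\|Af\|^2\big)\le\delta^2,\qquad \sqrt M\,\nu\le\frac\delta R\le\frac{c\sqrt\alpha}{\log^{5/2}(1/\nu)}. \tag{12}$$

*Let $G_t$ be the event that*

$$\|A(x_t-\bar x)\|\le\frac{C\delta}{\sqrt\alpha}\quad\text{and}\quad\|x_t-\bar x\|_X\le\frac{C\,\Omega_X(\delta)}{\sqrt\alpha}\ \text{ for every seminorm }\|\cdot\|_X. \tag{13}$$

*Then $\liminf_{t\to\infty}\mathbb P(G_t)\ge1-\alpha$ from every initialization. If all entries of $h_0$ equal $1/(\gamma k)$, then also $\mathbb P(G_\tau)\ge1-\alpha$ for every $T\ge(R/\delta)^2\log(M/\nu)$.*

The step size and the loss depend only on $R$. A single small value of $\nu$ covers every noise level in the range (12).

## 4 Examples

**Bounded noise.** The first condition in (12) holds whenever $\|\varepsilon\|\le\delta$. No method has worst-case error below $\Omega_X(\delta)$ on the ball $\|\bar x\|_\Psi\le R$. Indeed, for every $f$ in the definition of $\Omega_X(\delta)$, both $f$ and $-f$ explain the data $y=0$. Hence (13) is optimal up to the factor $C/\sqrt\alpha$, for every operator and in all seminorms at once. This includes the Gaussian blur of [1], whose smallest singular value is of order $10^{-5}$.

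In the next two examples, $\varepsilon$ is centered Gaussian with covariance $(\sigma^2/m)I$, and $0<\sigma\le R/100$. Then $\|\varepsilon\|\le R/60$ with probability at least $1-e^{-cm}$. We apply Corollary 2 conditionally on $\varepsilon$.

**Sparse signals.** The supremum in (12) is at most $218R\max_i|\langle\varepsilon,A\psi_i\rangle|$. By a union bound, the first condition in (12) holds with probability at least $1-\alpha$ for

$$\delta^2=CR\sigma\sqrt{\log(2M/\alpha)/m}.$$

This is the classical prediction rate on $\ell^1$ balls [23]. It requires no incoherence of $A$.

**Signals of bounded variation.** Let $m=n$ and $A=n^{-1/2}I$, and let $\psi_i$ be the indicator vector of $\{i,\dots,n\}$. Then $\|x\|_\Psi=|x_1|+\sum_i|x_{i+1}-x_i|$.

A vector in the unit ball of this norm is a difference of two nondecreasing sequences with values in $[0,1]$. The metric entropy of that ball for $\|A\cdot\|$ at scale $s$ is therefore at most $C/s$ [24, Theorem 2.7.5]. Put $s=(R\sigma^2/n)^{1/3}$ and

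$$Y=\sup\{\langle\varepsilon,Af\rangle:\ \|f\|_\Psi\le109R,\ \|Af\|\le s\}.$$

Dudley's entropy bound gives $\mathbb EY\le C\sigma\sqrt{Rs/n}=Cs^2$. By scaling, $\langle\varepsilon,Af\rangle\le Y\max\{1,\|Af\|/s\}$ whenever $\|f\|_\Psi\le109R$. The supremum in (12) is thus at most $2Y+Y^2/s^2$. By Markov's inequality we may take $\delta=Cs/\alpha$ with probability at least $1-\alpha$.

Fix $R,\sigma,\alpha$ and let $n$ be large. The second condition in (12) then holds for every $\nu\in[\exp(-n^{1/8}),1/n]$. By Fatou's lemma,

$$\liminf_{t\to\infty}\ \mathbb P\Big(\frac1n\|x_t-\bar x\|^2\le\frac{C}{\alpha^3}\Big(\frac{R\sigma^2}n\Big)^{2/3}\Big)\ge1-2\alpha-e^{-cn}.$$

The rate $n^{-2/3}$ is minimax, with no logarithmic loss. It is the rate of total variation regularization [26], while linear estimators cannot beat $n^{-1/2}$ [25]. The latter include linearized networks trained on the squared loss and stopped at any deterministic time. The limit of the gradient flow has mean squared error $\sigma^2$.

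## 5 Conclusion and Future Work

For the generators studied here, a constant step size acts as an Ivanov regularization parameter. Training needs no stopping rule, forgets its initialization and achieves optimal recovery rates.

The result has limits. The energy inequality uses the quadratic activation and the fixed output dictionary, so it does not cover the sigmoid networks of [1]. The finite-time bounds concern a random iterate, and claim (iv) has no rate. It would be useful to remove the clipping, to bound the mixing time, and to identify the constraint that the step size imposes on deep convolutional generators.

## Appendix A: Proofs

### A.1 Proof of Theorem 1

Set $z_t=\sqrt\gamma\,W_tu$, and multiply $h$, $x$, $\bar x$, $y$, $\varepsilon$ and $\mu$ by $\gamma$. This leaves the statement unchanged. We may therefore assume

$$\gamma=1,\qquad\mu=\eta/10\le1/40.$$

Write a state as $z=(z_1,\dots,z_k)$ with $z_j\in\mathbb R^2$, and associate with it

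$$h_j=\tfrac12\|z_j\|^2,\quad e=Bh-y,\quad p=\nabla\ell(e),\quad q_j=\langle b_j,p\rangle,\quad S=\sum_jh_jq_j^2 .$$

Then $|q_j|\le\mu$, and (2) becomes

$$z_{t+1,j}=(1-q_{t,j})\,z_{t,j}+\nu\,\zeta_{t,j},$$

where the $\zeta_t$ are independent standard Gaussian vectors of $\mathbb R^{2k}$. A prime denotes the value after one unperturbed step, so $h_j'=(1-q_j)^2h_j$. A hat denotes the average of the two values, as in $\hat h=(h+h')/2$ and $\hat p=(p+p')/2$.

Let $\rho(e)=\mu(\|e\|-\mu)_+=\mu\|e-p\|$. Both $\ell$ and $\rho$ are convex, even and $\mu$-Lipschitz. Moreover,

$$\ell(e)=\tfrac12\|p\|^2+\rho(e),\qquad\langle p,e\rangle=\|p\|^2+\rho(e), \tag{14}$$

$$\tfrac12\min\{\|e\|^2,\mu\|e\|\}\le\ell(e)\le\tfrac12\|e\|^2. \tag{15}$$

We begin with three lemmas.

**Lemma 3 (Energy inequality).** *Let $h^\circ\ge0$ satisfy $\Lambda(h^\circ)\le1-\eta$. Put $\varepsilon^\circ=y-Bh^\circ$, and assume $\|\varepsilon^\circ\|\le\mu$. Put*

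$$r=B(h-h^\circ),\qquad \mathcal A(z)=S+\ell(r),\qquad Q=\langle\varepsilon^\circ,K(h^\circ)\varepsilon^\circ\rangle .$$

*Then, for all $T\ge1$,*

$$\sum_{t<T}\mathbb E\big(|\hat e_t|_\mu^2+\mu\mathcal A(z_t)\big)\le T\Big(\|\varepsilon^\circ\|^2+\frac{5Q}\eta+2k\nu^2\Big)+3\mathcal E_0. \tag{16}$$

*Proof.* Write $D(h)=D(h^\circ|h)$, and note that $r=e+\varepsilon^\circ$.

*Step 1: the entropy.* For $|s|\le\mu$ we have $-2\log(1-s)\le2s+s^2/(1-\mu)$. Hence

$$D(h')-D(h)\le-2\langle p,r\rangle+S+\frac{\langle p,K(h^\circ)p\rangle}{1-\mu}.$$

Young's inequality gives

$$\langle p,K(h^\circ)p\rangle\le(1+\eta/4)(1-\eta)\|p+\varepsilon^\circ\|^2+(1+4/\eta)Q .$$

Since $\mu=\eta/10$, we obtain

$$D(h')-D(h)\le-2\langle p,r\rangle+S+(1-\eta/2)\|p+\varepsilon^\circ\|^2+5Q/\eta. \tag{17}$$

*Step 2: the discretization term $S$.* We have

$$\langle p,e-e'\rangle=\sum_jh_jq_j^2(2-q_j)\ge(2-\mu)S,$$

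so $(1+\mu)S\le(\frac12+\mu)\langle p,e-e'\rangle$. We bound this inner product in two ways.

First, $-\langle p,e'\rangle\le-\langle p,p'\rangle+\rho(e')=\frac12\|p\|^2+\ell(e')-2\|\hat p\|^2$. With (14), this gives

$$\langle p,e-e'\rangle\le\ell(e')-\ell(e)+2\|p\|^2+2\rho(e)-2\|\hat p\|^2. \tag{18}$$

Second, convexity gives $\langle p',e-e'\rangle\le\ell(e)-\ell(e')$. Since $e-e'=r-r'$, (15) gives

$$\langle p-p',e-e'\rangle\le\min\{\|r-r'\|^2,2\mu\|r-r'\|\}\le8\,\ell\big(\tfrac{r-r'}2\big)\le4\ell(r)+4\ell(r').$$

Therefore

$$\langle p,e-e'\rangle\le\ell(e)-\ell(e')+4\ell(r)+4\ell(r'). \tag{19}$$

Combining (18) and (19) with weights $\frac12$ and $\mu$ yields

$$(1+\mu)S\le(\tfrac12-\mu)\big(\ell(e')-\ell(e)\big)+\|p\|^2+\rho(e)-\|\hat p\|^2+4\mu\big(\ell(r)+\ell(r')\big). \tag{20}$$

*Step 3: one unperturbed step.* By (14),

$$-2\langle p,r\rangle+\|p\|^2+\rho(e)=\|\varepsilon^\circ\|^2-\|p+\varepsilon^\circ\|^2-\rho(e).$$

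Inserting (20) into (17) thus gives

$$\begin{aligned}D(h')-D(h)\le{}&(\tfrac12-\mu)\big(\ell(e')-\ell(e)\big)+\|\varepsilon^\circ\|^2+5Q/\eta-\|\hat p\|^2-\mu S\\&-\rho(e)-\tfrac\eta2\|p+\varepsilon^\circ\|^2+4\mu\big(\ell(r)+\ell(r')\big).\end{aligned}$$

Since $r=(p+\varepsilon^\circ)+(e-p)$, we have $\ell(r)\le\frac12\|p+\varepsilon^\circ\|^2+\rho(e)$. Hence

$$\tfrac\eta2\|p+\varepsilon^\circ\|^2+\tfrac12\rho(e)\ge\eta\,\ell(r)=10\mu\,\ell(r).$$

The function $|\cdot|_\mu^2$ is $\mu/2$-Lipschitz, so

$$|\hat e|_\mu^2\le\|\hat p\|^2+\tfrac\mu2\|\hat e-\hat p\|\le\|\hat p\|^2+\tfrac14\big(\rho(e)+\rho(e')\big).$$

Define the energy $E=D-F$, where

$$F(h)=(\tfrac12-\mu)\,\ell(e)+\tfrac14\rho(e)+4\mu\,\ell(r).$$

The last three inequalities give

$$E(h')-E(h)\le\|\varepsilon^\circ\|^2+5Q/\eta-|\hat e|_\mu^2-\mu\mathcal A(z). \tag{21}$$

*Step 4: the perturbation.* Condition on $z_t$. Then $\mathbb E\,h_{t+1,j}=h'_{t,j}+\nu^2$. Also $\mathbb E\log h_{t+1,j}\ge\log h'_{t,j}$, because $\log\|\cdot\|$ is subharmonic on $\mathbb R^2$. This is where two neurons per column are used. The function $F$ is convex, and it is $\mu$-Lipschitz for $\|\cdot\|_1$. By Jensen's inequality,

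$$\mathbb E\big(E(h_{t+1})\mid z_t\big)\le E(h_t')+2k\nu^2. \tag{22}$$

It remains to bound the endpoints. The inequality $\log s\le s/2+\log2-1$ gives $D(h)\ge\frac12\|h\|_1-\|h^\circ\|_1$. We also have $0\le F(h)\le1+\mu\|h-h^\circ\|_1$. Hence $E\ge-2\|h^\circ\|_1-1$ and $E(h_0)\le D(h_0)$. Since $\Lambda\le\|\cdot\|_1$, we have $\mathcal E_0\ge1$, and so $E(h_0)-\inf E\le3\mathcal E_0$. Summing (21) and (22) proves (16). ∎

From now on, fix $\bar h\ge0$ with $V\bar h=\bar x$ and $\Lambda(\bar h)\le1/2$. Unless stated otherwise, $r$ and $\mathcal A$ refer to $h^\circ=\bar h$. Define the truncated sharpness of unstable states by

$$w(z)=\min\{\Lambda(h),\nu^{-2}\}\ \mathbf 1\{\Lambda(h)>1+\eta\}.$$

**Lemma 4 (Effect of the noise).** *We have $\langle\varepsilon,K(\bar h)\varepsilon\rangle\le\mathcal N$ and $\max_j\langle b_j,\varepsilon\rangle^2\le\mathcal N$. Moreover, every state satisfies*

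$$\|\varepsilon\|^2-|\hat e|_\mu^2\le3\mathcal N+(2\mathcal N+\nu^2)\,w(z). \tag{23}$$

*Proof.* The function

$$\Gamma(h)=\|\varepsilon\|^2-\|Bh-y\|^2=2\langle\varepsilon,B(h-\bar h)\rangle-\|B(h-\bar h)\|^2$$

is concave and vanishes at $\bar h$. It is at most $\mathcal N$ on $\{h\ge0:\Lambda(h)\le2\}$.

Take $h_j=\bar h_j(1+\langle b_j,\varepsilon\rangle)\in[0,2\bar h_j]$. Then

$$\mathcal N\ge\Gamma(h)=2\langle\varepsilon,K(\bar h)\varepsilon\rangle-\|K(\bar h)\varepsilon\|^2\ge\langle\varepsilon,K(\bar h)\varepsilon\rangle,$$

which is the first claim. For the second, the symmetry in A-1 lets us assume $s=\langle b_j,\varepsilon\rangle\in[0,1]$. Adding $s$ to the $j$-th entry of $\bar h$ gives $\mathcal N\ge2s^2-s^2\|b_j\|^2\ge s^2$.

For any $h\ge0$, let $s=1/\max\{1,\Lambda(h)\}$. Then $\Lambda((1-s)\bar h+sh)\le2$, and concavity gives $\Gamma(h)\le\max\{1,\Lambda(h)\}\,\mathcal N$.

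If $\|\hat e\|\ge\mu/4$, the left side of (23) is negative by A-4. Otherwise it equals $\Gamma(\hat h)$. Since $\hat h\le2h$, it is then at most $\max\{1,2\Lambda(h)\}\,\mathcal N$. This proves (23) when $\Lambda(h)\le\nu^{-2}$. When $\Lambda(h)>\nu^{-2}$, we use $\|\varepsilon\|^2\le1=\nu^2w(z)$. ∎

Set

$$L=\lceil4\eta^{-1}\log(1/\nu)\rceil,\qquad\chi=\frac1{20L},\qquad a=\Big(\frac{\mu\chi}L\Big)^2 .$$

Then $12\le L\le5\eta^{-1}\log(1/\nu)$ and $(1+\eta)^L\ge\nu^{-2}$. If $C_0$ is large enough, (6) implies

$$\mathcal N+k\nu^2\le\frac{\mu a}{8L}. \tag{24}$$

**Lemma 5 (Unstable states dissipate).** *Under (24), for every $t$,*

$$\mathbb E\Big(\sum_{s=0}^{L-1}\mathcal A(z_{t+s})\ \Big|\ z_t\Big)\ge\frac a2\,w(z_t).$$

*Proof.* By the Markov property we may take $t=0$. We may also assume $\lambda:=\Lambda(h_0)>1+\eta$. Write $w=w(z_0)$, so that $1\le w\le\min\{\lambda,\nu^{-2}\}$. Let $\mathcal Q$ be the event

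$$\mathcal A(z_s)\le aw\ \text{ for all }0\le s<L,\qquad\text{and}\qquad\nu^2\sum_{s<L}\|\zeta_s\|^2\le a .$$

By Markov's inequality, the second condition fails with probability at most $2kL\nu^2/a\le1/4$. It suffices to prove $\mathbb P(\mathcal Q)\le1/4$, since then some $\mathcal A(z_s)$ exceeds $aw$ with probability at least $1/2$.

*Step 1: the Jacobian barely moves on $\mathcal Q$.* Let $J(z)\Delta=\sum_jb_j\langle z_j,\Delta_j\rangle$. The map $J$ is linear in $z$, and the gradient at $z$ is $J(z)^\top p$. We have

$$\|J(z)\|^2=2\Lambda(h)\le\|z\|^2,\qquad\|J(z)^\top p\|^2=2S .$$

Put $J_0=J(z_0)$. On $\mathcal Q$, each of the first $L$ steps has length at most $\sqrt{2aw}+\sqrt a\le3\sqrt{aw}$. Hence, for $s\le L$,

$$\|z_s-z_0\|\le3L\sqrt{aw}\le\chi\sqrt w,\qquad\|J(z_s)-J_0\|\le\chi\|J_0\|. \tag{25}$$

For $s<L$, the bound $\ell(r_s)\le a\lambda$ and (15) give

$$\|r_s\|\le\max\{\sqrt{2a\lambda},\,2a\lambda/\mu\}\le2\lambda\sqrt a. \tag{26}$$

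Thus $\|e_s\|\le\mu/8+2\lambda\sqrt a\le\lambda\mu/2$. Write $p=\omega e$, where $\omega=\mu/\max\{\mu,\|e\|\}$ is the clipping factor. At each of these times,

$$\lambda\omega\ge\min\{\lambda,2\}\ge1+\eta. \tag{27}$$

*Step 2: two coupled trajectories.* Let $\xi$ be a unit eigenvector of $J_0^\top J_0$ for the eigenvalue $2\lambda$. Fix all the Gaussian variables except $\theta=\langle\zeta_0,\xi\rangle$. Suppose that two values $\theta\ne\tilde\theta$ both produce trajectories in $\mathcal Q$. Let $\Delta_s=z_s-\tilde z_s$, so that $\Delta_1=\nu(\theta-\tilde\theta)\xi$.

Let $\omega_s^-$ be the smaller of the two clipping factors at time $s$. We claim that, for $1\le s<L$,

$$\big\|\Delta_{s+1}-(I-\omega_s^-J_0^\top J_0)\Delta_s\big\|\le8\chi\lambda\omega_s^-\|\Delta_s\|. \tag{28}$$

The claim is symmetric in the two trajectories. We drop the index $s$ and assume $\tilde\omega\le\omega$. Then

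$$e-\tilde e=J\big(\tfrac{z+\tilde z}2\big)\Delta,\qquad p-\tilde p=\tilde\omega(e-\tilde e)+\Big(1-\frac{\tilde\omega}\omega\Big)p,\qquad0\le1-\frac{\tilde\omega}\omega\le\frac{\tilde\omega\|e-\tilde e\|}\mu .$$

The perturbations cancel in the difference, so

$$\Delta_{s+1}=\Delta-\tilde\omega\,J(z)^\top J\big(\tfrac{z+\tilde z}2\big)\Delta-\Big(1-\frac{\tilde\omega}\omega\Big)J(z)^\top p-J(\Delta)^\top\tilde p .$$

There are three errors to bound.

- By (25), replacing both Jacobians in the second term by $J_0$ costs at most $6\chi\lambda\tilde\omega\|\Delta\|$.
- The third term has norm at most $\tilde\omega\mu^{-1}(1+\chi)\sqrt{2\lambda}\,\|\Delta\|\sqrt{2a\lambda}\le\chi\lambda\tilde\omega\|\Delta\|$.
- The fourth term has norm at most $\max_j|\langle b_j,\tilde p\rangle|\,\|\Delta\|$. Here $\tilde p=\tilde\omega(\tilde r-\varepsilon)$. By (26), Lemma 4 and $\mathcal N\le a$, this is at most $3\sqrt a\,\lambda\tilde\omega\|\Delta\|\le\chi\lambda\tilde\omega\|\Delta\|$.

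This proves (28).

*Step 3: the trajectories separate.* Let $\kappa_s=2\lambda\omega_s^--1$. By (27), $\kappa_s\ge\lambda\omega_s^-\ge1+\eta$. The matrix $I-\omega_s^-J_0^\top J_0$ has norm $\kappa_s$ and maps $\xi$ to $-\kappa_s\xi$. Define

$$\xi_s=\frac{(-1)^{s-1}\Delta_s}{\nu(\theta-\tilde\theta)\,\kappa_1\cdots\kappa_{s-1}},\qquad\text{so that }\xi_1=\xi .$$

By (28), $\|\xi_{s+1}-\xi\|\le\|\xi_s-\xi\|+8\chi\|\xi_s\|$. Hence

$$1+\|\xi_L-\xi\|\le(1+8\chi)^L\le\exp(2/5)<\tfrac32,$$

and $\|\xi_L\|\ge1/2$. On the other hand, (25) gives $\|\Delta_L\|\le2\chi\sqrt w\le2\chi/\nu$. It follows that

$$|\theta-\tilde\theta|\le4\chi\,\nu^{-2}(1+\eta)^{1-L}\le5\chi<\tfrac12 .$$

The values of $\theta$ that lead to $\mathcal Q$ thus lie in an interval of length $1/2$. Such an interval has Gaussian measure below $1/4$. Fubini's theorem gives $\mathbb P(\mathcal Q)\le1/4$. ∎

**Proof of Theorem 1.**

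*Claims (i) and (ii).* Let

$$\Sigma=\sum_{t<T+L}\mathbb E\,\mathcal A(z_t),\qquad U=\sum_{t<T}\mathbb E\,w(z_t).$$

The sum $\Sigma$ is finite by Lemma 3, and Lemma 5 gives $U\le2L\Sigma/a$.

Apply (16) with $h^\circ=\bar h$ and horizon $T+L$. By Lemma 4, $Q\le\mathcal N$. For the first $T$ times we use (23). For each of the last $L$ times we use $\|\varepsilon\|^2+5\mathcal N/\eta+2k\nu^2\le\eta$, which follows from A-4 and (24). This yields

$$\mu\Sigma\le(2\mathcal N+\nu^2)U+T\big(6\mathcal N/\eta+2k\nu^2\big)+L\eta+3\mathcal E_0 .$$

By (24), the first term on the right is at most $\mu\Sigma/2$. We also have $L\eta\le5\log(1/\nu)$ and $L/a\le C\eta^{-7}\log^5(1/\nu)$. For $C_0$ large enough, we conclude that

$$\frac\Sigma T\le C\eta^{-2}(\mathcal N+\mathcal R_T),\qquad\frac UT\le\Theta\,(\mathcal N+\mathcal R_T). \tag{29}$$

Claim (i) follows because $w\ge1$ when $\Lambda(h)>1+\eta$. Claim (ii) follows because $r=A(x-\bar x)$ and $|r|_\mu^2\le2\ell(r)\le2\mathcal A(z)$.

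*Claim (iii).* Let $h^\circ$ minimize $\|Bh-y\|^2$ over $\{h\ge0:\Lambda(h)\le1-\eta\}$, and put $\varepsilon^\circ=y-Bh^\circ$. Then $\|\varepsilon^\circ\|\le\|\varepsilon\|\le\mu/8$.

Slater's condition holds at $h=0$. Hence there is $\beta\ge0$ such that $h^\circ$ minimizes $\|Bh-y\|^2+2\beta\Lambda(h)$ over $h\ge0$, with $\beta\Lambda(h^\circ)=\beta(1-\eta)$. Subtracting $\|B(h-h^\circ)\|^2$ leaves a convex function with the same directional derivatives at $h^\circ$. Therefore, for all $h\ge0$,

$$\|Bh-y\|^2\ge\|\varepsilon^\circ\|^2+\|B(h-h^\circ)\|^2-2\beta\big(\Lambda(h)-1+\eta\big). \tag{30}$$

Taking $h=\bar h$ gives $\beta/2\le\|\varepsilon\|^2-\|\varepsilon^\circ\|^2\le\mathcal N$. Taking for $h$ a representation of $x^\star$ with $\Lambda(h)\le1$ then gives

$$\|Ax^\star-Bh^\circ\|^2\le4\eta\mathcal N. \tag{31}$$

We next bound the quantity $Q$ of Lemma 3, using three variations of $h^\circ$ in the penalized problem.

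- Increasing $h_j^\circ$ shows that $\langle b_j,\varepsilon^\circ\rangle\le\beta$.
- Decreasing $h_j^\circ$ shows that $\langle b_j,\varepsilon^\circ\rangle\ge0$ when $h_j^\circ>0$.
- Rescaling $h^\circ$ shows that $\sum_jh_j^\circ\langle b_j,\varepsilon^\circ\rangle=\beta\Lambda(h^\circ)\le\beta$.

Thus $Q=\sum_jh_j^\circ\langle b_j,\varepsilon^\circ\rangle^2\le\beta^2\le4\mathcal N^2$. Lemma 3, applied with this $h^\circ$, gives

$$\mathbb E\,|\hat e_\tau|_\mu^2-\|\varepsilon^\circ\|^2\le20\mathcal N^2/\eta+3\mathcal R_T. \tag{32}$$

We now check that every state satisfies

$$\tfrac34|B(\hat h-h^\circ)|_\mu^2\le|\hat e|_\mu^2-\|\varepsilon^\circ\|^2+12\eta\mathcal N+(8\mathcal N+\nu^2)\,w(z). \tag{33}$$

If $\|\hat e\|\ge\mu/4$, then $|\hat e|_\mu^2-\|\varepsilon^\circ\|^2\ge\frac34(\mu/4)^2$, which suffices. If $\Lambda(h)>\nu^{-2}$, the term $\nu^2w(z)=1$ suffices. In the remaining case we apply (30) to $\hat h$, using $\hat h\le(1+\mu)^2h$. This gives $\Lambda(\hat h)\le1+2\eta$ when $\Lambda(h)\le1+\eta$, and $\Lambda(\hat h)\le2w(z)$ otherwise. Together with $\beta\le2\mathcal N$, it proves (33).

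Take expectations in (33) at time $\tau$. By (29) and (6),

$$(8\mathcal N+\nu^2)\,\frac UT\le8\Theta\mathcal N^2+C\mathcal R_T .$$

Combining this with (32), (31) and the triangle inequality for $|\cdot|_\mu$ proves (9).

*Claim (iv).* The transition kernel $P$ of the chain $(z_t)$ is Gaussian, with covariance $\nu^2I$ and a mean that is continuous in the state. It is therefore Feller, and all its transition probabilities are mutually equivalent.

Fix a starting point with $h_0>0$, and let $\pi_T$ be the law of $z_\tau$. Let $\pi$ be a vague limit of a subsequence as $T\to\infty$. The set $\{z:\Lambda(h)\le1+\eta\}$ is compact, since $\Lambda(h)\ge h_j\|b_j\|^2$. By (6) and (7), it has $\pi$-measure at least $1/2$.

For continuous $f\ge0$ with compact support, the function $Pf$ is continuous and nonnegative. Along the subsequence,

$$\pi(Pf)\le\liminf\pi_T(Pf)=\lim\pi_T(f)=\pi(f).$$

Thus $\pi P\le\pi$. Both measures have the same finite mass, so they are equal. After normalization, $\pi$ is an invariant probability.

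Doob's theorem [27] states that a Markov chain with mutually equivalent transition probabilities and an invariant probability converges to it in total variation from every starting point. This is the first assertion of (iv). The quantities in (7)–(9) are expectations of bounded measurable functions of the state. They therefore converge to limits that do not depend on the starting point and that coincide with their Cesàro limits. Letting $T\to\infty$ in (7)–(9) completes the proof. ∎

### A.2 Proof of Corollary 2

For the columns (10), we have $\|b_j\|\le1$ and $|\langle b_j,A\psi_1\rangle|\ge1/3$. Hence A-1 holds, and

$$\tfrac19\|h\|_1\le\Lambda(h)\le\|h\|_1\qquad(h\ge0). \tag{34}$$

Each column has atomic norm at most one, so $\|Vh\|_\Psi\le\|h\|_1\le9\Lambda(h)$. Each vector $\pm\psi_i$ is $3/2$ times a sum of two columns, so $\|x\|_\star\le3\|x\|_\Psi$. This proves (11).

Take $\eta=1/4$. Then A-2 follows from (11), A-3 is the choice $\mu=3R/20$, and A-4 holds because $R/60\le\mu/8$. By (11), any $x$ with $\|x\|_\star\le2/\gamma=12R$ satisfies $\|x-\bar x\|_\Psi\le109R$. The conditions (12) therefore give

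$$\mathcal N\le\gamma^2\delta^2,\qquad\mathcal N+k\nu^2\le5\delta^2/R^2 .$$

In particular, (6) holds when $c$ is small enough.

If all entries of $h_0$ equal $1/(\gamma k)$, then (34) gives $\mathcal E_0\le1+9\log(9k)$. For $T\ge(R/\delta)^2\log(M/\nu)$, it follows that $\mathcal N+\mathcal R_T\le C\delta^2/R^2$.

The rest of the argument applies both to $x=x_\tau$ and, through claim (iv), to $x=x_t$ in the limit $t\to\infty$. For $c$ small enough, (7) shows that $\|x\|_\star\le5/(4\gamma)$ outside an event of probability $\alpha/2$. By (11), this implies $\|x-\bar x\|_\Psi\le69R$.

By (8) and Markov's inequality,

$$|A(x-\bar x)|_\mu\le\frac{C\delta}{R\sqrt\alpha}$$

outside another event of probability $\alpha/2$. For $c$ small enough, this bound is below the truncation level $\gamma\mu/4=1/160$. It therefore implies $\|A(x-\bar x)\|\le C'\delta/\sqrt\alpha$ for an absolute constant $C'$, which we take to be at least $69$.

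Outside these two events, the vector $f=\sqrt\alpha\,(x-\bar x)/C'$ satisfies $\|f\|_\Psi\le R$ and $\|Af\|\le\delta$. Hence $\|f\|_X\le\Omega_X(\delta)$ for every seminorm, which proves (13). ∎
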